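# Exact State Recovery in Paillier-Encrypted Consensus of Second-order and Higher-order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy of Paillier-based consensus has been analyzed over the real numbers, whereas the cryptosystem computes with integers. We prove that this difference can remove privacy altogether. Consider controllable linear agents with an invertible state matrix and more states than inputs, such as double integrators, on any fixed graph. States are rounded to $b$ bits, gains and secret weights have lengths proportional to $b$, and their products are decrypted exactly. The weights are drawn uniformly from intervals and the initial states have a bounded density. For large $b$ and all but an exponentially small fraction of gains, one honest-but-curious agent recovers every bit of a neighbor's rounded initial state. It needs a number of messages independent of $b$, and the bound on its failure probability halves with each further message. The convergence rate and the number of honest neighbors are irrelevant. With known weights, recovery is deterministic.

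## 1 Introduction

Homomorphic encryption has become a standard tool for protecting networked control systems, because a feedback law can be evaluated without access to its arguments [1–3]. The party that decrypts the result still learns that result. A privacy claim must therefore also establish how much the decrypted values disclose.

The question is central to consensus, where each agent is a potential adversary of its neighbors. One line of work protects initial states by additive noise [4,5]. Another, started by Ruan, Gao and Wang [6], combines Paillier encryption with random coupling weights of which each endpoint knows one factor. Fang, Zamani and Chen [7] carried this design to second-order agents and identified two layers of protection. First, position and velocity arrive as one linear combination. With known weights, their estimator separates the two when consensus is fast, and they regard slow networks as private. Second, with secret weights there are more unknowns than equations, from which they conclude that an agent with two or more neighbors is never exposed. Lu and Zhu [8] study inference from decrypted outputs in distributed optimization, also through real solution sets.

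Every implementation rounds its data to integers, and rounding is usually treated as a small loss of accuracy [3]. We show that it can defeat both layers of protection. There are two main contributions.

The first concerns known weights. With real signals and unknown inputs, the zero dynamics of an agent are invisible in its output. We prove that rounding the state before applying an integer gain eliminates this ambiguity. For controllable agents with an invertible state matrix, and for almost all gains whose length is any fixed positive fraction of the state length, a bounded number of messages determines the rounded state (Theorem 2). For double integrators, even one-digit gains suffice under an explicit condition, at the cost of more messages (Theorem 1).

The second, which is the main result, concerns secret weights. One message generally admits several factorizations into a weight and an output. We prove that, when there are more states than inputs, the dynamics single out the correct factorizations. For the gains of Theorem 2, random initial states and uniform weights, a single curious neighbor therefore recovers the initial state to full precision, with high probability at large word lengths (Theorem 3). A short complement treats two colluding neighbors in the first-order protocol (Theorem 4).

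Some ingredients are old. It is folklore that an integer multiplier is exposed to factoring, and Kiltz, Leander and Malone-Lee [9] combine such a multiplier with an additive offset. Factoring alone gives a list of possible outputs, and even the correct output need not determine the state. It is also classical that a linear form with sufficiently long coefficients determines its integer arguments [10], and lattice attacks have recently been applied to decentralized secure aggregation [11]. Our gains may be much too short for a single message to determine the state. The pigeonhole construction of a recurrence in Theorem 2 follows an argument of Thue and Pisot; see [12, Ch. I]. To our knowledge, exact recovery by a single neighbor has not previously been proved for the protocol of [7] when the victim has further neighbors and the weights are secret.

Section 2 collects preliminaries. Section 3 contains the model, the results and their proofs. Section 4 gives a numerical example, and Section 5 concludes.

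## 2 Preliminaries

### 2.1 Graph Theory and Notation

The agents $1,\dots,N$ form a fixed undirected graph, and $\mathbb N_i$ is the neighbor set of agent $i$. A weighted Laplacian has the negated edge weights off the diagonal and zero row sums. Agent 1, called Alice, is adjacent to agent 2, called Bob.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. An integer divides a vector if it divides every entry. The precision is $R=2^b$, and asymptotic statements refer to $b\to\infty$. Positive constants $C,c$ may change between lines. They may depend on all fixed data, including the horizon $T$, but not on $b$ or on the gain.

### 2.2 Paillier Encryption

Paillier encryption [13] allows integer plaintexts to be added, and multiplied by known integers, without decryption. We assume that the modulus is large enough to avoid wrap-around, as correct operation requires. No weakness of the cryptosystem will be used. Alice decrypts only the messages addressed to her.

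### 2.3 Arithmetic Tools

We use the following published facts.

- A nonzero integer of size $R^{O(1)}$ has $R^{o(1)}$ divisors [14, Thm. 315]. It can be factored in expected time $R^{o(1)}$ [15].
- If $g$ divides $f\ne0$ in $\mathbb Z[s]$, each coefficient of $g$ is bounded in modulus by $2^{\deg g}$ times the Euclidean norm of the coefficients of $f$ [16].
- A rational system of linear inequalities in a fixed number of integer variables can be solved in polynomial time [17].

**Lemma 1.** Let $f$ be a complex polynomial in $\ell$ variables, of degree at most $d$ in each, whose largest coefficient has modulus $f_*>0$. Let $t_1,\dots,t_\ell\in[-1,1]$ be independent, with $\Pr(t_i\in I)\le C_0(|I|+\epsilon)$ for every interval $I$. Then, for $\delta>0$,
$$\Pr\big(|f(t_1,\dots,t_\ell)|<f_*\delta\big)\le C\big(\delta^{1/(d\ell)}+\epsilon\big),$$
where $C$ depends only on $d,\ell,C_0$.

*Proof:* In one variable, factor $f$ over its roots as
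$$f(t)=e\prod_{|\alpha|\le2}(t-\alpha)\prod_{|\alpha|>2}(1-t/\alpha).$$
Then $|e|\ge3^{-d}f_*$. Hence $|f(t)|\ge f_*(\eta/6)^d$ whenever $t\in[-1,1]$ is at distance at least $\eta\le1$ from every root. This fails with probability at most $dC_0(2\eta+\epsilon)$.

In general, substitute the variables one at a time. Outside an event of that probability, each substitution leaves the largest coefficient at least $(\eta/6)^d$ times its previous value. Take $\eta=6\delta^{1/(d\ell)}$. If this exceeds 1, the claim is trivial. ∎

## 3 Main Results

### 3.1 Second-order and Higher-order Systems

The agents have real states and obey
$$x_i^{(k+1)}=Ax_i^{(k)}+Bu_i^{(k)},\qquad x_i^{(k)}\in\mathbb R^n,\quad u_i^{(k)}\in\mathbb R^m. \tag{1}$$
Except in Theorem 4, we assume that $A$ is invertible, $B$ has rank $m<n$, and $(A,B)$ is controllable. Invertibility holds for every sampled continuous-time linear plant. The double integrator of [7] is the case
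$$x=\begin{pmatrix}p\\v\end{pmatrix},\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

Fix $\theta,\mu,\beta>0$ and put $\Gamma=\lceil R^\theta\rceil$ and $M=\lceil R^\mu\rceil$. The integer data are as follows.

- The *rounded state* $q_i^{(k)}\in\mathbb Z^n$ is the nearest integer vector to $Rx_i^{(k)}$, with a fixed rule for ties.
- The public *gain* $K\in\mathbb Z^{m\times n}$ has entries in $[-\Gamma,\Gamma]$ and represents $\hat K=K/\Gamma$. For double integrators, $K=(\gamma_1,\gamma_2)$.
- The *factor* $a_{ij}^{(k)}$, held by agent $i$, lies in a public interval $\mathcal I_{ij}\subseteq\{1,\dots,M\}$ with at least $\beta M$ elements.

In Algorithm 2 of [7], agent $i$ sends an encryption of $-q_i^{(k)}$ to agent $j$ and decrypts the reply $a_{ji}^{(k)}K(q_j^{(k)}-q_i^{(k)})$. It multiplies this by its own factor and applies
$$u_i^{(k)}=\frac1{M^2\Gamma R}\sum_{j\in\mathbb N_i}a_{ij}^{(k)}a_{ji}^{(k)}K\big(q_j^{(k)}-q_i^{(k)}\big). \tag{2}$$
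Larger real gains or weights are accommodated by rescaling $B$. The two contributions of each edge cancel exactly, so the network average is unaffected by rounding.

Write $\mathcal I=\mathcal I_{21}$, $a_k=a_{21}^{(k)}$, and
$$X_k=q_2^{(k)}-q_1^{(k)},\qquad y_k=KX_k,\qquad z_k=a_ky_k. \tag{3}$$
Alice receives $z_k$. With known weights she also knows $y_k$. Since she knows her own state, finding $X_0$ amounts to finding $q_2^{(0)}$.

Fix an $(n-m)\times n$ matrix $\Pi$ with kernel $\operatorname{Im}B$, rational if $B$ is rational. It eliminates the unknown input from (1). For double integrators take $\Pi=(1,0)$.

**Definition 1.** A finite sequence $(\xi_k)$ in $\mathbb Z^n$ is an *$H$-path* if
$$\|\xi_k\|\le HR\quad\text{and}\quad\|\Pi(\xi_{k+1}-A\xi_k)\|\le H$$
wherever these terms are defined. It is *silent* if $K\xi_k=0$ for all $k$.

We have $X_k=R(x_2^{(k)}-x_1^{(k)})+e_k$ with $\|e_k\|\le1$. Consequently $\Pi(X_{k+1}-AX_k)=\Pi(e_{k+1}-Ae_k)$ is bounded, whatever the inputs. If the two states stay in a fixed bounded set, then $X$ is a $b$-path for large $b$.

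**Definition 2.** A gain $K$ is *$(T_0,\kappa)$-revealing*, where $0<\kappa<1$, if

(a) the only $\xi\in\mathbb Z^n$ with $K\xi=0$ and $\min(\|\Pi\xi\|,\|\Pi A\xi\|)\le R^\kappa$ is $\xi=0$;

(b) every silent $R^\kappa$-path with $T_0$ terms is identically zero.

Property (b) extends to longer paths by applying it to each window. In particular, for large $b$, a $b$-path with at least $T_0$ terms is determined by its outputs $K\xi_k$.

### 3.2 State Recovery in Undirected Networks

#### 3.2.1 Known Weights

For a double integrator with real signals, one may add a multiple of $(1-\gamma_1/\gamma_2)^k$ to the position, and its increments to the velocity, without changing $\gamma_1p+\gamma_2v$. This invisible motion is the source of the rate condition in [7]. The next result shows in the simplest setting why it does not survive rounding.

**Theorem 1.** Consider double integrators with known weights and $|p_2^{(0)}|\le1$. Suppose that, after their common divisor is cancelled, the gains satisfy $\gamma_1\ge3$ and $\gamma_2-\gamma_1\ge3$. Then, for every $b$ and arbitrary inputs, the messages at times $0,\dots,k_*$ determine $q_2^{(0)}$, where
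$$k_*=\left\lceil\frac{\ln R}{\ln\big(\gamma_2/(\gamma_2-\gamma_1)\big)}\right\rceil .$$

*Proof:* Write $q_2^{(k)}=(P_k,V_k)^{\mathsf T}$. Alice knows $\gamma_1P_k+\gamma_2V_k$. The integer $P_{k+1}-P_k-V_k$ is a sum of three rounding errors, so its modulus is at most 1.

The rounded states of two trajectories with equal outputs differ by $t_k(\gamma_2,-\gamma_1)^{\mathsf T}$ with $t_k\in\mathbb Z$. Therefore
$$|\gamma_2t_{k+1}-(\gamma_2-\gamma_1)t_k|\le2. \tag{4}$$
Coprimality gives $\gamma_2\ge7$, so $|t_0|\le2R/7$. Iterating (4),
$$|t_{k_*}|\le(1-\gamma_1/\gamma_2)^{k_*}|t_0|+2/\gamma_1\le\tfrac27+\tfrac23<1.$$
Thus $t_{k_*}=0$. Since $\gamma_2-\gamma_1\ge3$, inequality (4) shows that $t_{k+1}=0$ implies $t_k=0$. Hence $t_0=0$. ∎

For longer gains, the number of messages does not grow with the precision, and the order of the agents is unrestricted.

**Theorem 2.** For every $\theta>0$ there are $T_0,\kappa,c>0$, depending only on $n,m,\theta$, such that for large $b$ all but a fraction $R^{-c}$ of the gains are $(T_0,\kappa)$-revealing. For double integrators with $\theta>1/2$, one can take $T_0=2$.

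With such a gain and known weights, $T_0$ messages determine $q_2^{(0)}$ for all inputs that keep the two states in a fixed bounded set.

*Proof:* Define $D(t)=n+\lceil2n/t\rceil$ and
$$\sigma=\frac{\min(\theta,1)}{4n},\qquad\kappa=\frac\sigma4,\qquad d=D(\sigma/2),$$
$$\lambda=\frac{\sigma}{4mnd(d+1)},\qquad T_0=D(\lambda)+d(n+1)+1.$$
Let
$$\mathcal P(s)=\begin{pmatrix}\Pi(sI-A)\\ \hat K\end{pmatrix},\qquad\chi(s)=\det\mathcal P(s).$$

*Step 1: choice of gains.* We impose three conditions.

- (K1) $K\xi\neq0$ for every integer vector with $0<\|\xi\|\le R^{3\sigma}$.
- (K2) $|\det\hat KB|\ge R^{-\sigma}$ and $|\det\hat KA^{-1}B|\ge R^{-\sigma}$.
- (K3) $|\chi(\alpha)|\ge R^{-\sigma/d}$ whenever $\alpha$ is a root of a nonzero integer polynomial of degree at most $d$ with coefficients bounded by $R^{2\lambda}$.

Choose $K$ uniformly. A fixed $\xi\ne0$ is annihilated with probability at most $1/\Gamma$. So (K1) fails with probability $O(R^{3n\sigma}/\Gamma)=O(R^{-\theta/4})$. The determinants in (K2) are nonzero polynomials of degree at most one in each entry of $\hat K$. By Lemma 1, (K2) fails with probability $O(R^{-\sigma/(mn)})$.

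For fixed $\alpha$, the value $\chi(\alpha)$ is also such a polynomial. Its coefficients include, up to sign, all maximal minors of $\Pi(\alpha I-A)$. Controllability gives $\operatorname{rank}[\alpha I-A,\ B]=n$, so some maximal minor is nonzero. The largest modulus of these minors is continuous in $\alpha$ and tends to infinity with $|\alpha|$. It therefore has a positive lower bound on $\mathbb C$.

Lemma 1 now bounds the failure probability for one $\alpha$ by $O(R^{-\sigma/(mnd)})$. There are $O(R^{2\lambda(d+1)})=O(R^{\sigma/(2mnd)})$ relevant roots. Hence all three conditions hold outside a fraction $R^{-c}$ of the gains.

*Step 2: property (a).* Suppose $K\xi=0$ and $\|\Pi\xi\|\le R^\sigma$. Write $\xi=Bt+\eta$ with $\|\eta\|\le CR^\sigma$. From $\hat KBt=-\hat K\eta$ and (K2) we get $\|\xi\|\le CR^{2\sigma}$, so $\xi=0$ by (K1). If $\|\Pi A\xi\|\le R^\sigma$, use $A^{-1}B$ in place of $B$.

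This proves (a) with the larger exponent $\sigma$. It follows that *a silent $R^\sigma$-path that vanishes at one index vanishes at all indices.*

*Step 3: exact recurrences.* Let $\xi_0,\dots,\xi_{T_0-1}$ be a silent $R^\kappa$-path. For $f(s)=\sum_jf_js^j$, write $(f\xi)_k=\sum_jf_j\xi_{k+j}$.

Let $t\in\{\sigma/2,\lambda\}$. There are at least $R^{t(D(t)+1)}$ polynomials of degree at most $D(t)$ with integer coefficients in $[0,R^t]$. For these, $(f\xi)_0$ takes $O(R^{n(t+2)})$ values. Since $t(D(t)+1)>n(t+2)$, two values coincide. Subtracting gives $f\ne0$, with coefficients bounded by $R^t$, such that $(f\xi)_0=0$.

The sequence $f\xi$ is a silent $(D(t)+1)R^{t+\kappa}$-path, and $t+\kappa<\sigma$. By Step 2,
$$(f\xi)_k=0\qquad(0\le k\le T_0-1-D(t)).$$

Let $f'$ and $f''$ be the polynomials obtained for $t=\sigma/2$ and $t=\lambda$, and let $g\in\mathbb Z[s]$ be their primitive greatest common divisor. Since $g$ divides $f'$, its degree is at most $d$. Since it divides $f''$, its coefficients are bounded by $2^d(D(\lambda)+1)R^\lambda\le R^{2\lambda}$. Thus (K3) applies to its roots. Bézout's identity gives $g=Uf'+Vf''$ over $\mathbb Q$, with $\deg U\le D(\lambda)$ and $\deg V\le d$. Hence
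$$(g\xi)_k=0\qquad(0\le k\le dn). \tag{5}$$

*Step 4: property (b).* The path is silent, so $\|(\mathcal P\xi)_k\|\le R^\kappa$. The adjugate of $\mathcal P$ has bounded coefficients and degree at most $n-1$. Applying it gives
$$\|(\chi\xi)_k\|\le CR^\kappa\qquad(0\le k\le dn). \tag{6}$$
Let $\alpha_j$ run over the roots of $g$ with multiplicity, and define $Q$ and $Q_1$ by
$$Q(s)=\prod_j\Big(1-\frac{\chi(s)}{\chi(\alpha_j)}\Big)=1-Q_1(s)\chi(s).$$
Both have degree at most $dn$, and by (K3) the coefficients of $Q_1$ are $O(R^\sigma)$. Because $g$ divides $Q$ over $\mathbb C$, (5) yields $(Q\xi)_0=0$. By (6),
$$\|\xi_0\|=\|(Q_1\chi\xi)_0\|\le CR^{\sigma+\kappa}.$$
So $\xi_0=0$ by (K1), and the whole path vanishes by Step 2.

*Step 5: double integrators with $\theta>1/2$.* Now choose $0<\kappa\le\sigma$ with $5\kappa<2\theta-1$. Property (a) again follows from (K1) and (K2). Discard also the gains with $\gcd(\gamma_1,\gamma_2)>R^\kappa$ or $\max_i|\gamma_i|<\Gamma R^{-\kappa}$. They form a fraction $O(R^{-\kappa})$.

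A silent $R^\kappa$-path with two terms has the form $\xi_k=t_k(\gamma_2,-\gamma_1)^{\mathsf T}/\gcd(\gamma_1,\gamma_2)$, with integers satisfying
$$|t_k|\le r:=R^{1+3\kappa}/\Gamma,\qquad|\gamma_1t_0+\gamma_2(t_1-t_0)|\le R^{2\kappa}.$$
If the path is nonzero, some primitive $v\in\mathbb Z^2$ with $\|v\|\le2r$ therefore has $|Kv|\le R^{2\kappa}$. For a given $v$, each value of $Kv$ is attained by at most $1+2\Gamma/\|v\|$ gains. Summing over $v$ bounds the number of exceptional gains by $O(R^{2\kappa}(r^2+\Gamma r))$. This is a fraction $O(R^{1+5\kappa-2\theta})$.

The last assertion of the theorem follows from the observation after Definition 2. ∎

**Remark 1.** The exceptional fractions are summable in $b$. By the Borel–Cantelli lemma, the rounding of almost every real gain in $[-1,1]^{m\times n}$ is revealing for all large $b$. This includes almost every gain in any open region where consensus is achieved.

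#### 3.2.2 Secret Weights

Alice now sees only $z_k=a_ky_k$.

**Definition 3.** A *candidate* is a $b$-path $X'_0,\dots,X'_{T-1}$ such that, for each $k$, $z_k=a'_kKX'_k$ with some $a'_k\in\mathcal I$.

The following procedure lists the candidates. It requires no knowledge of the rest of the graph.

> **Algorithm 1: Recovery from decrypted messages (Alice)**
>
> **Step 1.** Follow the protocol and record $z_0,\dots,z_{T-1}$.
>
> **Step 2.** For each $k$, list the integer vectors $z_k/a'$ with $a'\in\mathcal I$, by factoring. If $z_k=0$, the list is $\{0\}$.
>
> **Step 3.** For each choice of one vector per list, solve the integer program that asks for a $b$-path with these outputs.
>
> **Step 4.** If exactly one path $X'$ is found, return $q_1^{(0)}+X'_0$.

**Theorem 3.** Consider (1) and (2) on any fixed graph. Let the factors be independent and uniform on their intervals. Let the stacked initial state be independent of them, with a fixed bounded density on $[-1,1]^{nN}$. Fix $T_0$, $\kappa$ and $T\ge2T_0+2$.

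For all large $b$ and every $(T_0,\kappa)$-revealing gain, Algorithm 1 returns $q_2^{(0)}$ with probability at least
$$1-2^{\,T_0+4-T}.$$
If $A$ and $B$ are rational, its expected running time is $2^{o(b)}$.

*Proof:* Each list has $R^{o(1)}$ entries, and each choice in Step 3 admits at most one path. With the tools of Section 2.3, this gives the running time. We must show that $X$ is the only candidate with the stated probability. Call an event *negligible* if its probability is at most $R^{-c}$ for some $c>0$.

A candidate satisfies
$$KX'_k=\rho_ky_k,\qquad\rho_k=a_k/a'_k.$$
Put $J=\{T_0,\dots,T-1\}$, so that $|J|\ge\max(T_0,3)$. After two preparatory steps, we show that on $J$ the fractions $\rho_k$ have small numerators and denominators, that they are equal, and that they equal 1.

*Step 1: the outputs are spread out.* Let $L^{(k)}$ be the Laplacian with weights $a_{ij}^{(k)}a_{ji}^{(k)}/M^2$. Put
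$$F^{(k)}=I\otimes A-L^{(k)}\otimes B\hat K,\qquad\Phi_k=F^{(k-1)}\cdots F^{(0)},\qquad\Phi_0=I.$$
These matrices are bounded for $k<T$, and the stacked state obeys $x^{(k+1)}=F^{(k)}x^{(k)}+O(1/R)$. With $Ex=x_2-x_1$, we obtain
$$X_k=R\,E\Phi_kx^{(0)}+O(1). \tag{7}$$
In particular, the states are bounded for $k<T$, so $X$ is a candidate.

The determinant of $F^{(k)}$ is a polynomial of bounded degree in the variables $a_{ij}^{(k)}/M$. Its constant term is $(\det A)^N\ne0$. By Lemma 1, the event
$$\mathcal G=\{|\det F^{(k)}|\ge R^{-\kappa/(8T)}\text{ for all }k<T\}$$
has a negligible complement. This event depends only on the factors. On it, $|\det\Phi_k|\ge R^{-\kappa/8}$ and $\|\Phi_k^{-1}\|\le CR^{\kappa/8}$.

Given factors in $\mathcal G$, the vector $\Phi_kx^{(0)}$ has bounded support and density $O(R^{\kappa/8})$. The same holds for its image under the surjection $E$. By (7), $X_k$ takes each value with probability $O(R^{\kappa/8-n})$.

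Comparison with volume shows that at least $cR^{m+\kappa}$ integer vectors $\eta$ satisfy $\|\eta\|\le R$ and $\|\Pi\eta\|\le R^\kappa/2$. Here $n>m$ is used. By property (a), the translates of a fiber $\{\xi\in\mathbb Z^n:K\xi=y\}$ by these vectors are disjoint. So a fiber has $O(R^{n-m-\kappa})$ points of norm $O(R)$. For large $b$ it follows that
$$\Pr(y_k=y,\ \mathcal G)\le R^{-m-\kappa/2}\quad\text{for every }y. \tag{8}$$

*Step 2: divisibility estimates.* Let
$$\mathcal D=\{K\xi:\ \xi\in\mathbb Z^n\setminus\{0\},\ \|\xi\|\le2bR,\ \min(\|\Pi\xi\|,\|\Pi A\xi\|)\le2b\}.$$
Then $|\mathcal D|\le R^{m+o(1)}$, and $0\notin\mathcal D$ by property (a). For $y\in\mathbb Z^m\setminus\{0\}$ and a positive integer $w$ dividing $y$, let $\nu(y,w)$ be the number of integer multiples of $y/w$ in $\mathcal D$. Define
$$\Psi(y)=\sum_{w\mid y}\frac{\nu(y,w)}w.$$
An element $v\in\mathcal D$ is counted in $\nu(y,w)$ only if $y=wv/j$ for a positive or negative divisor $j$ of $v$. Since $\|y_k\|\le C\Gamma R$, (8) and the divisor bound give
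$$\mathbb E\big[\Psi(y_k);\,\mathcal G,\ y_k\ne0\big]\le\sum_{v\in\mathcal D}\sum_{j\mid v}\sum_{w\le C\Gamma R}\frac{R^{-m-\kappa/2}}w\le R^{-\kappa/2+o(1)}.$$
Call $y_k$ *regular* if $y_k\ne0$ and $\Psi(y_k)\le R^{-\kappa/4}$. By (8) and Markov's inequality, failure of regularity is negligible.

The *height* of a positive fraction $\rho=u/w$ in lowest terms is $t=\max(u,w)$. Call $\rho$ *admissible at time $k$* if $a_k/\rho\in\mathcal I$. The fraction $\rho_k$ of a candidate is admissible, and its denominator divides $y_k$.

Admissibility requires $a_k=uj$ with both $uj$ and $wj$ in $\mathcal I$. This is impossible for $t>M$. Otherwise there are at most $\lceil|\mathcal I|/t\rceil$ such $j$, so
$$\Pr(\rho\text{ is admissible at time }k)\le\frac1t+\frac1{|\mathcal I|}\le\frac Ct. \tag{9}$$
By the *past* at time $k$ we mean the initial state and all earlier factors. The past determines $y_k$ and is independent of $a_k$. Hence (9) also holds conditionally on it.

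*Step 3: large heights do not occur on $J$.* Put $W=R^{\kappa/(8(2T+3))}$. Fix $k\in J$ and condition on a past with $y_k$ regular. The messages $z_0,\dots,z_{k-1}$ allow $R^{o(1)}$ output sequences. Since $k\ge T_0$, property (b) leaves $R^{o(1)}$ possibilities for $X'_{k-1}$, all determined by the past.

Fix one of them. By Definition 1, any two distinct values of $KX'_k$ that continue it differ by an element of $\mathcal D$. For each $w\mid y_k$, at most $1+\nu(y_k,w)$ fractions with denominator $w$ can therefore occur. Each one of height above $W$ is admissible with probability at most $C/\max(W,w)$.

The conditional probability that some candidate has height above $W$ at time $k$ is thus at most
$$R^{o(1)}\sum_{w\mid y_k}\Big(\frac1W+\frac{\nu(y_k,w)}w\Big)\le R^{o(1)}\big(W^{-1}+R^{-\kappa/4}\big).$$
This is negligible.

*Step 4: small fractions are constant on $J$.* Condition instead on all the factors, with $\mathcal G$ holding. Fix a nonconstant sequence $(\rho_k)_{k\in J}$ of heights at most $W$. Let $\Omega$ be the set of initial states for which some $b$-path $X'$ on $J$ satisfies $KX'_k=\rho_ky_k$.

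Take $x,\bar x\in\Omega$ with $\|x-\bar x\|\le R^{\kappa/2-1}$. Let $\Delta_k$ be the difference of their true sequences, and $\Delta'_k$ the difference of their paths $X'$. Both differences are $2b$-paths, and $\|\Delta_k\|\le CR^{\kappa/2}$ by (7).

Let $w_*\le W^T$ be the product of the denominators. The integer sequence $w_*(\Delta'_k-\rho_k\Delta_k)$ is a silent $H$-path with
$$H=W^T\big(2b+CWR^{\kappa/2}\big)\le R^\kappa.$$
By property (b), $\Delta'_k=\rho_k\Delta_k$ on $J$.

Choose consecutive indices $\ell-1,\ell\in J$ with $\rho_\ell\ne\rho_{\ell-1}$. Then
$$(\rho_\ell-\rho_{\ell-1})\Pi\Delta_\ell=\Pi(\Delta'_\ell-A\Delta'_{\ell-1})-\rho_{\ell-1}\Pi(\Delta_\ell-A\Delta_{\ell-1}).$$
Since $|\rho_\ell-\rho_{\ell-1}|\ge W^{-2}$, we get $\|\Pi\Delta_\ell\|\le4bW^3$. By (7),
$$\|\Pi E\Phi_\ell(x-\bar x)\|\le CbW^3/R.$$
The first row of $\Pi E$ is fixed and nonzero. So the first row of $\Pi E\Phi_\ell$ has norm at least $cR^{-\kappa/8}$.

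Within any cube of side $R^{\kappa/2-1}$, the set $\Omega$ therefore lies in a slab of width $CbW^3R^{\kappa/8-1}$. Covering $[-1,1]^{nN}$ by a grid of such cubes gives
$$\Pr(\Omega)\le CbW^3R^{-3\kappa/8}.$$
There are at most $W^{2T}$ sequences. Their total contribution is at most $CbR^{-\kappa/4}$, which is negligible.

*Step 5: the constant is 1.* There are at most $2t$ fractions of height $t$. By (9) and independence, the probability that some $\rho\ne1$ is admissible at every time in $J$ is at most
$$\sum_{t=2}^M2t\Big(\frac1t+\frac1{|\mathcal I|}\Big)^{|J|}\le\sum_{t\ge2}2t^{1-|J|}+O\Big(\frac{\ln M}M\Big).$$
Here we used $|J|\ge3$ and $|\mathcal I|\ge\beta M$. The series on the right is at most
$$16\cdot2^{-|J|}\sum_{t\ge2}t^{-2}<11\cdot2^{-|J|}.$$
Outside the events bounded so far, every candidate has $\rho_k=1$ on $J$. It then agrees with $X$ on $J$, by property (b).

*Step 6: return to time zero.* Suppose such a candidate differs from $X$, and let $k<T_0$ be the last index where it does. Then $\|\Pi A(X'_k-X_k)\|\le2b$, so $(\rho_k-1)y_k\in\mathcal D$.

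For each denominator $w\mid y_k$, at most $\nu(y_k,w)$ fractions have this property. Given a past with $y_k$ regular, (9) bounds the probability that one of them is admissible by $C\Psi(y_k)\le CR^{-\kappa/4}$. The union over $k<T_0$ is negligible.

Altogether, $X$ fails to be the only candidate with probability at most $11\cdot2^{T_0-T}+R^{-c}$. For large $b$ this is below $2^{T_0+4-T}$. ∎

**Remark 2.** Take double integrators whose gains and states have the same word length. By Theorems 2 and 3, for almost every real gain and large $b$, thirteen messages disclose Bob's rounded initial position and velocity with probability above 99%. The proof is unchanged if, at each step, every agent uses one common factor for all its neighbors.

**Remark 3.** Theorem 3 is asymptotic, with the graph and $T$ fixed as $b$ grows. It does not cover gains of bounded length. The exact ratio $\gamma_1:\gamma_2=1:2$ in the simulation of [7] also lies outside Theorem 1. Finally, the proofs rely on the exact product in (3). They do not apply if Bob rounds each coefficient of the weighted gain separately, rounds only after applying the gain, or adds an offset as in [9]. We make no privacy claim for those variants.

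#### 3.2.3 First-order Agents

For scalar first-order agents, the dynamics impose no relation between successive states. A second observer can supply a relation instead. The next theorem allows factors of either sign, as in the initial step of [6].

**Theorem 4.** Let $n=m=1$ and $K=1$, and suppose that two neighbors of Bob, agents 1 and 3, pool their data. Let the initial state have a fixed bounded density on $[-1,1]^N$. Let $a_{21}^{(0)}$ and $a_{23}^{(0)}$ be independent of each other and of the states. Suppose they are nonzero integers in $[-M,M]$ that take each value with probability $O(1/M)$. Then the two messages at time zero determine $q_2^{(0)}$ with probability at least $1-R^{-1+o(1)}$.

*Proof:* Put $y=q_2^{(0)}-q_1^{(0)}$ and $\bar y=q_2^{(0)}-q_3^{(0)}$. The pair takes each value with probability $O(R^{-2})$, and $\Pr(y\bar y=0)=O(1/R)$. Assume $y\bar y\ne0$.

A false value $q_2^{(0)}+v$, with $0<|v|\le2R$, requires $a_{21}^{(0)}y=a'(y+v)$ for some integer $0<|a'|\le M$. Then $y/\gcd(y,v)$ divides $a'$, and $a'$ determines $a_{21}^{(0)}$. Given the states, this has probability $O(\gcd(y,v)/|y|)$. The same holds independently for $\bar y$. The expected number of false values is therefore at most
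$$\frac C{R^2}\sum_{0<|v|\le2R}\Big(\sum_{0<|y|\le2R}\frac{\gcd(y,v)}{|y|}\Big)^2 .$$
The inner sum is at most $2(1+\ln2R)$ times the number of positive divisors of $v$. The total is $R^{-1+o(1)}$. ∎

Table 1 compares the conclusions for double integrators when Bob has at least two neighbors.

| Weights | Real-number analysis of [7] | Integer protocol (2) |
|---|---|---|
| Known | Disclosure depends on the convergence rate | Disclosure after 2 messages |
| Secret | No disclosure | Disclosure after $T\ge6$ messages with probability at least $1-2^{6-T}$ |

*Table 1. Disclosure of Bob's initial state. The last column assumes $\theta>1/2$, a nonexceptional gain and large $b$. Its second entry also assumes the distributions in Theorem 3.*

## 4 Numerical Example

The mechanism can be checked by hand. Take double integrators with $K=(311,593)$ and $\mathcal I=\{900,\dots,1000\}$. Write $X_k=(P_k,V_k)$. Suppose Alice knows that the entries lie in $[-1000,1000]$. Rounding gives $|P_{k+1}-P_k-V_k|\le3$.

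Let the true values be $X_0=(457,-529)$, $X_1=(-71,-483)$, $a_0=945$ and $a_1=960$. The first message is
$$z_0=-162133650=-2\cdot3^4\cdot5^2\cdot7^2\cdot19\cdot43.$$
It allows four factors and thirteen states, listed in Table 2.

| $a'_0$ | Possible $P'_0$ | Corresponding $P'_0+V'_0$ |
|---|---|---|
| 903 | $561,\ -32,\ -625$ | $-36,\ -318,\ -600$ |
| 931 | $504,\ -89,\ -682$ | $-54,\ -336,\ -618$ |
| 945 | $457,\ -136,\ -729$ | $-72,\ -354,\ -636$ |
| 950 | $826,\ 233,\ -360,\ -953$ | $105,\ -177,\ -459,\ -741$ |

*Table 2. States consistent with the first message.*

The second message is
$$z_1=-296160000=-2^8\cdot3\cdot5^4\cdot617.$$
Its divisors in $\mathcal I$ are 960 and 1000. They give $P'_1\in\{-664,-71,522\}$ and $P'_1\in\{-590,3,596\}$, respectively. The only match within distance 3 with the last column of Table 2 is between $-71$ and $-72$. Alice thus obtains both states and both secret factors, without knowing Bob's input.

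## 5 Conclusion

We have analyzed Paillier-based consensus with rounded states and exact integer products. For controllable agents with an invertible state matrix and more states than inputs, almost every sufficiently long gain makes the rounded state observable despite unknown inputs. With random initial states, uniform secret weights and high precision, the same dynamics let one curious neighbor identify the weights and recover the state from a bounded number of messages. Privacy of these protocols therefore has to be proved for the integers that are decrypted, since the real-number argument does not carry over.
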